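\documentclass{article}
\usepackage{times,fullpage,natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Head Size Times Depth:\\ The Embedding Size Needed to Reproduce a Causal Transformer Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The embedding size of a Transformer is usually set to the head size times the number of heads. Bhojanapalli et al.\ attributed large embeddings to the need for large heads, based on an analysis of one attention layer. We determine the embedding size that a whole network needs in the worst case, for exact computation on real-valued tokens. Every standard Transformer with $L$ layers, head size $r$, scalar tokens and scalar output can be reproduced with embedding size $(2r+7)L+2$, whatever its own embedding size and number of heads. The new network is deeper, but its depth does not depend on the sequence length $n$. Conversely, one such Transformer cannot be reproduced by any causal Transformer of embedding size below $(L-1)r$, unless the depth grows as a power of $n$. We also show that replacing one head of size $r+1$ by heads of size $r$ in a causal Transformer forces depth times embedding size to be $\Omega(n/4^r)$, which is tight in $n$. Both lower bounds allow any number of heads, unbounded real weights, and feed forward layers of any size built from arithmetic, $\exp$, $\log$ and ReLU. They concern exact representation, and do not address approximation to a fixed tolerance.
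\end{abstract}

\section{Introduction}

A Transformer \citep{vaswani} carries one vector per token from layer to layer. The dimension of this vector, the embedding size, largely determines the size of the model. By convention it equals the number of attention heads times the head size, which is the dimension in which a head compares queries with keys.

\citet{bhojanapalli} questioned this convention. They observed that a small head has a low-rank bottleneck, and proved that an attention layer becomes more expressive when its head size is chosen independently of the embedding size. From this and their experiments they concluded that the bottleneck is the reason embeddings are large.

That conclusion is about whole networks, and a theorem about one attention layer cannot decide it. A deep network may need a large embedding for other reasons, such as keeping the outputs of many heads apart. It may also get around small heads, by splitting an inner product over several layers and combining the pieces in its feed forward layers. We therefore ask the following question.

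\begin{quote}
If heads, feed forward units and additional layers are all free, how small can the embedding of a Transformer be made without changing the function it computes?
\end{quote}

Like \citet{bhojanapalli}, we study exact representation over the reals. We ask that the depth stay bounded as the sequence length $n$ grows. For causal networks with \emph{elementary} token-wise maps, meaning maps built from arithmetic, $\exp$, $\log$ and ReLU, we answer the question up to a constant factor. In the worst case the embedding size must be of the order of the head size times the \emph{number of layers} of the original model. The number of heads does not enter. Our contributions are as follows.

\begin{itemize}
\item Every standard Transformer with $L$ layers and head size $r$ can be reproduced exactly with $(2r+7)L$ embedding coordinates, plus those holding the input and output (Theorem~\ref{thm:upper}). The new depth may be exponential in $L$, but is independent of $n$.

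\item Our main result is a matching lower bound. We give an explicit $L$-layer Transformer with head size $r$ and $2^L-1$ heads, on scalar tokens. Any causal Transformer of embedding size $d<(L-1)r$ that reproduces it exactly has depth $\Omega(n^{1/(d+2)})$, for fixed $L$ and $r$ (Theorem~\ref{thm:lower}). No bidirectional Transformer of that embedding size without positional information reproduces it at all lengths.

\item We find the cost of the bottleneck itself. To reproduce exactly a head of rank $r+1$ with heads of size $r$, a causal Transformer needs depth times embedding size $\Omega(n/4^r)$, however many heads it has (Theorem~\ref{thm:heads}). The linear dependence on $n$ is optimal. For layers whose heads have independent keys, this also determines when one collection of unequal head sizes can replace another (Corollary~\ref{cor:profile}).
\end{itemize}

\subsection{Related Works}

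\citet{amsel} prove that one layer of low-rank heads needs very many heads to approximate a nearest neighbor function that one full-rank head computes. They conjecture that no fixed deep low-rank network approximates it at all lengths. Theorem~\ref{thm:heads} is a sharp statement of this type for exact softmax attention; it does not address their approximation conjecture. Other lower bounds for one layer appear in \citet{sanford}, \citet{kozachinskiy} and \citet{rajaraman}. Experimentally, \citet{tokui} find that a larger query and key dimension improves long-context retrieval.

\citet{chen} prove lower bounds for causal Transformers of constant depth and finite precision. Their bounds constrain the product of the number of heads, the dimension and the precision, so they say nothing once heads are free. \citet{levine} compare depth and width in a simplified model without softmax. \citet{saha} bound the number of arithmetic, exponential and logarithm operations needed to evaluate a Transformer exactly, whereas we leave such operations free and bound the embedding size. We know of no earlier lower bound on the embedding size of deep softmax Transformers on scalar tokens that allows unlimited heads, feed forward size and precision.

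For approximation, a small embedding is known to suffice. \citet{yun} and \citet{defeo} prove universal approximation with narrow Transformers at a fixed length, and \citet{furuya} do so for arbitrarily many tokens from a compact set. \citet{vardi} show that narrow ReLU networks approximate wide ones efficiently. These networks grow as the tolerance shrinks. Our results concern what one finite network can represent.

Our proofs combine several older ideas. Identities between elementary functions are governed by the theorem of \citet{ax}; see also \citet{risch}. Counting the real numbers exchanged in a smooth computation goes back to \citet{abelson}. Removing each participant by differencing along a direction that it cannot see is the number-on-the-forehead method of \citet{babai}. Bounding the number of products in a form through its singular locus is standard \citep{kumar,ananyan}. Our hard function is a version of tree evaluation. The last step of its analysis adapts the pebbling argument of \citet{paterson} and the lower bound of \citet{cook} for \emph{thrifty} branching programs, which may only make the natural queries. Over finite alphabets, unrestricted programs beat the pebbling bound \citep{cookmertz}. Most of our work goes into showing that a Transformer gains nothing from unnatural queries.

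\section{Transformer Architecture and Analysis}

We first describe a broad class of networks, against which the lower bounds hold. We then show that the usual architecture can be made narrow.

\subsection{General Transformers}

Call a map between Euclidean spaces \emph{elementary} if it is computed by a finite straight-line program using real constants, $+$, $\times$, $\exp$ and ReLU, together with reciprocals and logarithms of quantities that are positive on every input. This covers feed forward networks of any size with ReLU, SwiGLU or the tanh form of GELU, and layer normalization with a positive stabilizing constant. It does not cover the error function.

Let $x_1,\dots,x_n\in\R^{d_0}$ be the tokens. A \emph{causal Transformer} of depth $T\ge1$ and embedding size $d$ starts from $e_i^0=\phi^0(x_i)\in\R^d$. For $t=1,\dots,T$ it computes
\begin{equation}\label{eq:model}
o_i^t=\sum_{\text{heads}}
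\frac{\sum_{j\le i}\exp\big(\ip{q(e_i^{t-1})}{k(e_j^{t-1})}+\omega_{ij}\big)\,v(e_j^{t-1})}
{\sum_{j\le i}\exp\big(\ip{q(e_i^{t-1})}{k(e_j^{t-1})}+\omega_{ij}\big)}\in\R^d,
\qquad e_i^t=\phi^t(e_i^{t-1},o_i^t)\in\R^d .
\end{equation}
Its output is $\psi(e_n^T)$. Every head has its own maps $q,k,v$ and biases $\omega_{ij}\in\R\cup\{-\infty\}$, with no row entirely masked. The output projection is absorbed into $v$. The \emph{size} of a head is the dimension of its queries and keys.

The maps $q,k,v,\phi^t,\psi$ are elementary. They may depend on the position, which covers additive and rotary encodings, and the whole network may be chosen anew for each $n$. The number of heads is finite but otherwise unrestricted. A \emph{bidirectional} Transformer sums over all $j$ in \eqref{eq:model}.

\subsection{Standard Transformers}

A \emph{standard Transformer} has an elementary input embedding, $L$ layers and an affine readout. Each layer has a multi-head attention sublayer with affine $q,k,v$, and a feed forward sublayer with one hidden layer, possibly gated, and an elementary activation. Each sublayer has a skip connection and at most one layer normalization, placed before or after it. The maps do not depend on the position or on $n$, although positional encodings may be supplied as token coordinates. We impose no relation between the embedding size, the head size and the number of heads.

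\begin{theorem}[Narrowing Theorem]\label{thm:upper}
Consider a standard Transformer, causal or bidirectional, with $L$ layers, heads of size at most $r$, tokens in $\R^{d_0}$ and output in $\R^{d_1}$. There is a Transformer of the form \eqref{eq:model}, causal or bidirectional accordingly, with embedding size
\[
d_0+d_1+(2r+7)L
\]
that has the same output on every input of every length. It has one head per layer, with linear projections and size at most $r$. Its depth and its maps do not depend on $n$ or on the position.
\end{theorem}

The narrow network never stores an embedding of the original one. It recomputes each linear functional of that embedding when it is needed.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Regard the coordinates of the new embedding as registers, and keep the token in $d_0$ of them. Let $y=(y_i)_i$ be a sequence of vectors computed by the original network. Say that $y$ has \emph{cost} $c$ if, for every affine functional $\lambda$, some stack of layers adds $\lambda(y_i)$ to a chosen register at every position $i$. The stack may use $c$ scratch registers, which start and end at zero, and changes no other register.

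The input embedding has cost $0$. A sum of two sequences of cost $c$ has cost $c$. Now let $y$ have cost $c$.

\emph{Attention.} A linear functional of the attention output is a sum of heads with scalar values. For each of these heads, load its query, key and value into at most $2r+1$ registers, one coordinate at a time. Apply the head, add the result to the chosen register, and clear the loaded registers. The cost is $c+2r+1$.

\emph{Feed forward.} For each hidden unit, load its one or two pre-activations, add its contribution, and clear them. The cost is $c+2$.

\emph{Layer normalization.} Up to an additive constant, an affine functional of the normalized vector has the form $\lambda_0(y_i)/(\epsilon+\sum_{l\ge1}\lambda_l(y_i)^2)^{1/2}$. Accumulate the sum of squares in one register, using a second to load each $\lambda_l(y_i)$ and finally $\lambda_0(y_i)$. Applying ReLU to the first register keeps the argument of the square root positive on every input. The cost is $c+2$.

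One layer of the original network thus adds at most $2r+7$ to the cost. We finish by loading the $d_1$ output coordinates. Each rule calls the previous routine a number of times that depends only on the dimensions of the original network, so the depth is independent of $n$.
\end{proof}

\section{The Embedding Bottleneck}

Theorem~\ref{thm:upper} reserves $O(r)$ coordinates for each original layer. In this section we show that this cannot be avoided, even when the input and output are scalars and the narrow network may use heads of any size.

Fix $L\ge2$ and $r\ge1$. Number the nodes of the complete binary tree with $L$ levels by $u=1,\dots,V$, where $V=2^L-1$ and the leaves are on level $1$. Put
\[
\chi_u(x)=\mathrm{ReLU}(1-|x-3u|),\qquad \mu(s)=(s,s^2,\dots,s^r).
\]
For scalar tokens $x_1,\dots,x_n$, define vectors in $\R^r$ by
\begin{equation}\label{eq:tree}
y_u=\frac{\sum_{j}\exp\ip{q_u}{\mu(\chi_u(x_j))}\;\mu(\chi_u(x_j))}{\sum_{j}\exp\ip{q_u}{\mu(\chi_u(x_j))}},
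\qquad
q_u=\begin{cases}(x_n,0,\dots,0)&\text{if $u$ is a leaf},\\ y_{u'}+y_{u''}&\text{if $u$ has children $u',u''$}.\end{cases}
\end{equation}
Let $F_{L,r}$ be the first coordinate of $y_{\rm root}$.

This is the output of a standard causal Transformer with $L$ layers and head size $r$. The embedding stores the token, its features $\mu(\chi_u(\cdot))$ and an empty slot for each $y_u$. Layer $\ell$ has one head for each node on level $\ell$. No feed forward sublayer, normalization or positional information is used.

\begin{theorem}[Embedding Bottleneck]\label{thm:lower}
Let $L\ge2$, $r\ge1$ and $d<(L-1)r$.
\begin{enumerate}
\item[(a)] If a causal Transformer \eqref{eq:model} of depth $T$ and embedding size $d$ equals $F_{L,r}$ on all inputs of length $n$, then $T\ge c\,n^{1/(d+2)}$, where $c>0$ depends only on $L$ and $r$.
\item[(b)] No single bidirectional Transformer of embedding size $d$, with position-independent maps and zero biases, equals $F_{L,r}$ at all lengths.
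\end{enumerate}
\end{theorem}

Together the two theorems answer the question of the introduction.

\begin{corollary}
Let $d^*(L,r)$ be the least $d$ with the following property. Every standard causal Transformer with $L$ layers, head size $r$, scalar tokens and scalar output is reproduced exactly, at every length, by causal Transformers \eqref{eq:model} of embedding size $d$ and depth bounded independently of the length. Then for $L\ge2$,
\[
(L-1)\,r\;\le\; d^*(L,r)\;\le\;(2r+7)\,L+2 .
\]
\end{corollary}

Taking $L=2$ and $r=d+1$ gives a hierarchy: some function of scalar tokens is representable at bounded depth with embedding size $4d+20$, but not with embedding size $d$.

A direct dimension count cannot prove Theorem~\ref{thm:lower}. Once the earlier tokens are fixed, all the $y_u$ are functions of the single number $x_n$, which fits in one coordinate. The proof, given in Appendix~\ref{app:proofs}, creates the missing dimensions. By Ax's theorem, two networks that agree exactly still agree after suitable offsets are added to their logits. We use these offsets to move each $y_u$ independently. When $n$ is large, the movement can be hidden from every layer whose incoming embedding does not determine $q_u$. The network must therefore hold each query in turn, while also holding partial results from other parts of the tree.

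\section{Small Heads vs.\ Large Heads}

We now restrict the head size and ask how much depth and embedding size can make up for it. The target is one attention layer with scalar output,
\begin{equation}\label{eq:layer}
F(x_1,\dots,x_n)=\sum_{i=1}^h\frac{\sum_j\exp\ip{Q_ix_n}{K_ix_j}\;\ip{w_i}{x_j}}{\sum_j\exp\ip{Q_ix_n}{K_ix_j}},
\qquad Q_i,K_i\in\R^{r_i\times d_0}.
\end{equation}
Call its heads \emph{independent} if every $w_i$ is nonzero, every $Q_i$ has rank $r_i$, and the rows of $K_1,\dots,K_h$ together are linearly independent. Generic weights have this property when $\sum_ir_i\le d_0$. For a single head it says that $K_1^\top Q_1$ has rank $r_1$ and the value is nonzero.

\begin{theorem}\label{thm:heads}
Let $r\ge1$ and $n\ge2$. Let $F$ have $h$ independent heads, $h_r$ of which have size greater than $r$. Suppose a causal Transformer \eqref{eq:model} of depth $T$ and embedding size $d$ equals $F$ on a nonempty open set of inputs of length $n$. If it has $h'$ heads of size greater than $r$ in total, and any number of smaller heads, then
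\[
(h_r-h')(n-1)\;\le\;2\cdot4^r\,(Td+h'+h).
\]
\end{theorem}

For a single target head of size $r+1$ and $h'=0$, this gives $Td\ge (n-1)/(2\cdot4^r)-1$. The bound is informative when $n$ is large compared with $4^r$.

Its dependence on $n$ is optimal. For a single target head and any $d\ge d_0+2$, depth $\lceil (n-1)/\lfloor d/d_0\rfloor\rceil$ suffices with heads of size one. Split the first $n-1$ tokens into batches of at most $\lfloor d/d_0\rfloor$. In layer $t$, each token $x_j$ of batch $t$ places $nx_j$ in its own block of the value vector, and all other values are zero. Uniform attention delivers the batch to the last position, where $\phi^t$ updates the running softmax average and the logarithm of its denominator. So for a fixed target head, lowering the head size by one raises the required depth from $1$ to $\Theta(\lceil n/d\rceil)$.

\citet{bhojanapalli} propose varying the head size within and across layers as future work. For exact representation on long inputs, Theorem~\ref{thm:heads} says which allocations can replace which.

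\begin{corollary}\label{cor:profile}
Fix $F$ with independent heads of sizes $r_1\ge\dots\ge r_h\ge2$. If causal Transformers with $Td=o(n)$ reproduce $F$ exactly, then for all large $n$ and all $i\le h$, their $i$-th largest head has size at least $r_i$. Conversely, one layer with such heads reproduces $F$.
\end{corollary}

\begin{proof}
If the condition fails at $i$, take $r=r_i-1$. Then $h'<i\le h_r$, so $n-1\le2\cdot4^r(Td+2h)$, which is false for large $n$. For the converse, pad the projections with zeros.
\end{proof}

For example, suppose one list of head sizes must serve, in this sense, every layer \eqref{eq:layer} on $\R^D$ with $\sum_i r_i\le D$. Its $i$-th largest entry must be at least $\lfloor D/i\rfloor$ for $i\le D/2$, and the list $(\lfloor D/i\rfloor)_{i\le D}$ suffices. The optimal total size is thus $(1+o(1))D\ln D$. With one common head size the total is at least $D\lfloor D/2\rfloor$.

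\section{Conclusion}

For exact representation by causal Transformers with elementary token-wise maps and bounded depth, the embedding size needed for an $L$-layer model with head size $r$ is $\Theta(Lr)$ in the worst case, apart from input and output coordinates. This supports the view that head size is responsible for large embeddings, and shows that it is multiplied by depth. For fixed $r$, no number of smaller heads replaces a large one unless depth times embedding size grows linearly with the length.

The lower bounds are asymptotic in $n$, and give no estimate of the approximation error. We do not know whether the depth bound in Theorem~\ref{thm:lower} can be made linear in $n$, or whether the theorem holds for bidirectional networks with positional information. The leading constant of $d^*(L,r)$, which lies between $1$ and $2$, also remains open.

\appendix

\section{Notation}
\begin{center}
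\begin{tabular}{|l|c|}\hline
Sequence length, token dimension & $n$, $d_0$\\\hline
Number of layers of the target network & $L$\\\hline
Depth and embedding size of the simulating network & $T$, $d$\\\hline
Head size, number of heads & $r$, $h$\\\hline
Last token, earlier tokens & $x$, $z$\\\hline
Logit offsets, space of allowed offsets & $\beta$, $\Theta$\\\hline
Number of channels & $C$\\\hline
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

Sections~\ref{app:offsets} and~\ref{app:top} develop the tools shared by both lower bounds. In them, a \emph{simulator} of the form \eqref{eq:model} agrees with a \emph{target}, either $F_{L,r}$ or \eqref{eq:layer}, on a nonempty open set of inputs of length $n$. We write $x=x_n$, $z=(x_1,\dots,x_{n-1})$, $e^t=e_n^t$ and $o^t=o_n^t$.

\subsection{Adding Offsets to the Logits}\label{app:offsets}

Go through the ReLU gates of both networks in order, shrinking the open set so that each argument is positive throughout, negative throughout, or identically zero. Every quantity is then real analytic on an open box. The keys and values of the first $n-1$ tokens depend on $z$ only. This is our only use of causality.

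The computations of both networks at the last position now form one straight-line program with input $x$. Its constants are analytic functions of $z$, and its operations are $+$, $\times$, reciprocal, $\exp$ and $\log$. We omit masked terms, and append unused gates that exponentiate the coordinates of $x$. Each $\exp$ or $\log$ gate $g$ links two values $s_g$ and $E_g=\exp(s_g)$. We call $g$ a \emph{cross gate} if it exponentiates an attention logit between the last token and an earlier one.

We designate $C$ scalar values of the program as \emph{channels}. They always include the $Td$ coordinates of $o^1,\dots,o^T$, and for the target $F_{L,r}$ the coordinates of all $y_u$. A quantity is \emph{local} if it is computed from $x$ and the channels using real constants and no cross gates. All $e^t$, all queries at the last position, and the values $s_g$ at all other $\exp$ and $\log$ gates are local.

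Let $\mathcal R$ be the lattice of integer vectors $\nu$ for which $\sum_g\nu_gs_g$ does not depend on $x$. Set
\[
\Theta=\{\beta:\ \beta\perp\mathcal R,\ \text{and }\beta_g=0\text{ unless $g$ is a cross gate}\}.
\]
For $\beta\in\Theta$, the \emph{perturbed program} uses $E_g=\exp(s_g+\beta_g)$ at each cross gate. After shrinking the box, its values are analytic in $(x,\beta,z)$ for $\beta$ in a ball about $0$. Local quantities remain the same functions of $x$ and the channels.

We use the following theorem of \citet{ax}. If $f_1,\dots,f_\rho$ are analytic functions on a connected open set, linearly independent over $\mathbb Q$ modulo constants, then the field $\CC(f_1,\dots,f_\rho,\exp f_1,\dots,\exp f_\rho)$ has transcendence degree over $\CC$ at least $\rho$ plus the generic rank of the Jacobian of $(f_1,\dots,f_\rho)$.

\begin{lemma}\label{lem:offset}
In the perturbed program, the simulator and the target still have equal outputs. For every $\nu\in\mathcal R$, the sum $\sum_g\nu_gs_g$ still depends on $z$ only.
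\end{lemma}

\begin{proof}
For an integer vector $\nu\notin\mathcal R$, the set of $z$ for which $\sum_g\nu_gs_g(\cdot,z)$ is constant has measure zero. By continuity, it suffices to treat a fixed $z$ outside these countably many sets. Modulo constants, the functions $s_g(\cdot,z)$ then span a $\mathbb Q$-space of dimension $\rho=\dim\mathcal R^\perp$. Choose a basis among them that includes the coordinates of $x$.

Let $\gamma(x)$ be the vector of all values of the unperturbed program, including $x$. Let $\mathcal V$ be the complex Zariski closure of the image of $\gamma$. It is irreducible, and by Ax's theorem $\dim\mathcal V\ge\rho+d_0$.

Fix a point $x_*$. At a point of $\mathcal V$ near $\gamma(x_*)$, define $\beta_g=\log E_g-s_g$ using the principal branch. For $\nu\in\mathcal R$, the equations $\sum_g\nu_gs_g=c$ and $\prod_gE_g^{\nu_g}=\exp(c)$ hold on the image of $\gamma$ for some constant $c$, and hence on $\mathcal V$. So $\ip{\nu}{\beta}\in2\pi i\mathbb Z$. Since $\beta$ is small and $\mathcal R$ is finitely generated, $\beta\perp\mathcal R$.

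The equations of the arithmetic gates also hold on $\mathcal V$. By induction along the program, our point is therefore $\Gamma(x,\beta)$, the vector of values obtained by imposing $E_g=\exp(s_g+\beta_g)$ at every $\exp$ and $\log$ gate. Here $(x,\beta)$ ranges over a neighborhood of $(x_*,0)$ in $\CC^{d_0}\times(\mathcal R^\perp\otimes\CC)$.

The map $\Gamma$ has an analytic left inverse, so its image is a complex manifold of dimension $\rho+d_0$. This manifold contains the germ of $\mathcal V$ at $\gamma(x_*)$, whose dimension is at least as large. The two germs are thus equal. Every polynomial identity satisfied by $\gamma$ is therefore satisfied by $\Gamma$, first near $(x_*,0)$ and then on the whole domain by analyticity. Both claims are such identities.
\end{proof}

Next we produce elements of $\Theta$. Write $\xi=(x,\beta)$. Fix a base point $(\xi_0,z_0)$, with $\xi_0=(x_0,\beta_0)$, at which all derivatives are taken. We write $\partial_a$ for a derivative in $z$ along $a$, and $\partial_b$ for a derivative in $\xi$ along $b$. For a subspace $B\subseteq\R^{d_0}\times\Theta$, let
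\begin{equation}\label{eq:W}
W=\{a:\ \partial_a\kappa=\partial_a\partial_b\kappa=0\text{ for all channels $\kappa$ and all }b\in B\}.
\end{equation}
Its codimension is at most $(1+\dim B)\,C$. For $a\in W$ and $b\in B$, define $\theta(a,b)_g=\partial_a\partial_bs_g$.

\begin{lemma}\label{lem:theta}
The vector $\theta(a,b)$ lies in $\Theta$. At a cross gate with query $q$ and key $k_j$, its entry is $\ip{\partial_bq}{\partial_ak_j}$.
\end{lemma}

\begin{proof}
It is orthogonal to $\mathcal R$ by Lemma~\ref{lem:offset}. By the chain rule and \eqref{eq:W}, every local quantity $f$ satisfies $\partial_af=\partial_a\partial_bf=0$. So the entries outside the cross gates vanish. At a cross gate, apply the product rule, using that $q$ is local and that $k_j$ does not depend on $\xi$.
\end{proof}

\subsection{Offsets That Chosen Heads Cannot See}\label{app:top}

Now hold $x=x_0$ and $z=z_0$, and regard all quantities as functions of $\beta$ near $\beta_0$. We extract a high-order derivative in $\beta$ that obeys the first-order chain rule, up to an error we can control.

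Let $\A=\A_0\oplus\dots\oplus\A_m$ be a finite-dimensional commutative graded real algebra, with $\A_0=\R$ and $m\ge2$. Let $\pi$ be a linear functional on $\A_m$, and put $\Delta=\sum_{i=1}^{m-1}\dim\A_i$. Let $\hat\theta\in\Theta\otimes\A_1$ depend linearly on a vector of parameters.

For an analytic function $f$ of $\beta$, define $\hat f=f(\beta_0+\hat\theta)$ by its Taylor series, which terminates. This substitution respects sums, products and composition with analytic functions. The coefficients of the component $\hat f_i\in\A_i$ are forms of degree $i$ in the parameters. Put
\[
\Omega f=\pi(\hat f_m).
\]
Let $J$ be the ideal generated by the coefficients of $\hat\kappa_1,\dots,\hat\kappa_{m-1}$, over all channels $\kappa$. It has at most $C\Delta$ generators, each a form of degree between $1$ and $m-1$. The symbol $\equiv$ denotes congruence modulo $J$, coefficient by coefficient.

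Every local quantity $f$ satisfies $\hat f\equiv f(\beta_0)+\hat f_m$, since the channels do. Also, $\A_m$ annihilates all elements of positive degree. So for a vector $f$ of local quantities and any analytic $\Psi$,
\begin{equation}\label{eq:chain}
\Psi(\hat f,\beta_0+\hat\theta)\;\equiv\;\Psi\big(f(\beta_0),\beta_0+\hat\theta\big)+\partial_f\Psi\big(f(\beta_0),\beta_0\big)\,\hat f_m .
\end{equation}

The output of a head at the last position is a function of local quantities and of the offsets at its own cross gates. Freeze the local quantities at their base values, and call $\Omega$ of the resulting function the \emph{source} of the head. Applying \eqref{eq:chain} to $o^t$ and then to $e^t$ gives
\begin{equation}\label{eq:prop}
\Omega e^0=0,\qquad \Omega e^t\equiv A_t\,\Omega e^{t-1}+A'_t\sum_{\text{heads of layer }t}\text{source}.
\end{equation}
The real matrices $A_t$ and $A_t'$ are Jacobians that depend only on the base point.

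\begin{lemma}\label{lem:source}
Let $\hat\theta_j\in\A_1$, for $j<n$, be the entries of $\hat\theta$ at the cross gates of a head.
\begin{enumerate}
\item[(a)] If $\pi$ vanishes on every product of $m$ of the $\hat\theta_j$, with repetition allowed, then the source of the head is zero.
\item[(b)] Suppose the softmax denominator of the head is a channel. Let $p_j$, $v_j$ and $y$ be its attention weights, values and output at the base point. Then its source is congruent to $\sum_{j<n}p_j(v_j-y)\,\pi(\hat\theta_j^m)/m!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the Taylor expansion. For (b), write the frozen head as $y+G/Z$, where $Z$ is its denominator. Then $G(\beta_0)=0$ and
\[
\hat G=Z(\beta_0)\sum_{j\le n}p_j(v_j-y)\exp(\hat\theta_j),\qquad\hat\theta_n=0 .
\]
By \eqref{eq:chain}, the frozen denominator is congruent to the true one in degrees below $m$. The true one is a channel, so $\hat Z\equiv Z(\beta_0)+\hat Z_m$. As $\hat G$ has no constant term, $\hat G/\hat Z\equiv\hat G/Z(\beta_0)$. Now take the component of degree $m$.
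\end{proof}

The following standard fact shows that certain sources do not lie in $J$. Call a form \emph{nonsingular} if its gradient has no complex zero other than the origin.

\begin{lemma}\label{lem:strength}
If a nonsingular form of degree $m$ in $M$ variables lies in an ideal generated by $S$ forms of degrees between $1$ and $m-1$, then $M\le2S$.
\end{lemma}

\begin{proof}
Write the form as $\sum_{i\le S}f_if_i'$, with all factors homogeneous of positive degree or zero. If $M>2S$, the $2S$ factors have a common nonzero complex root, and the gradient vanishes there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with part (a). Let $N=\lfloor(n-1)/V\rfloor$, and choose disjoint sets $I_u\subseteq\{1,\dots,n-1\}$ of size $N$, one for each node. Consider the open set of inputs on which $x_j\in(3u-1,3u)$ for $j\in I_u$, and all other tokens, including the last, are negative. On this set $\chi_u(x_j)$ equals $\zeta_j:=x_j-3u+1$ for $j\in I_u$, and is zero otherwise.

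The channels are the coordinates of the $o^t$ and the $y_u$, and the denominators in \eqref{eq:tree}. Thus $C=Td+(r+1)V$. We assume
\begin{equation}\label{eq:large}
N>(T+2)\,r+4C\,(T+1)^{d+1}
\end{equation}
and derive a contradiction. This proves (a), because the right side is at most $T^{d+2}$ times a constant depending on $L$ and $r$.

\paragraph{Step 1: visits.}
Fix $z_0$ so that the $\zeta_j$ are distinct. Choose $\xi_0$ so that, as functions of $\xi$, all the maps $e^t$, $q_u$ and $(e^t,q_u)$ have constant rank near $\xi_0$. This holds at a generic point, since the maps are analytic.

Say that layer $t$ \emph{visits} node $u$ if $\partial_be^{t-1}=0$ implies $\partial_bq_u=0$, for all $b\in\R^{d_0}\times\Theta$. In that case $(e^{t-1},q_u)$ has the same rank as $e^{t-1}$. By the constant rank theorem, $q_u$ is then an analytic function of $e^{t-1}$ near $\xi_0$.

\paragraph{Step 2: moving one node.}
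We claim that for each node $u$ and each $w\in\R^r$ there is a linear functional $\tau=\tau_{u,w}$ on analytic functions of $\beta$, depending linearly on $w$, with the following properties. It acts on vectors coordinatewise.
\begin{enumerate}
\item[(i)] $\tau e^0=0$, and $\tau e^t=A_t\,\tau e^{t-1}$ whenever layer $t$ does not visit $u$.
\item[(ii)] For every node $c$ we have $\tau y_c=M_c\,\tau q_c+\mathbf 1_{c=u}\,w$, and $\tau q_c=0$ if $c$ is a leaf.
\item[(iii)] If layer $t$ visits a node $c$, then $\tau q_c=M_{t,c}\,\tau e^{t-1}$. Also, the first coordinate of $\tau y_{\rm root}$ equals $\nabla\psi\cdot\tau e^T$.
\end{enumerate}
The matrices here are Jacobians at the base point, and do not depend on $u$ or $w$.

We prove the claim from the leaves upward. First, $\partial_{b_*}q_u\ne0$ for some direction $b_*$. This is clear for a leaf. If $u$ has a child $u'$, then (ii) for $\tau_{u',w}$ gives $\tau_{u',w}\,q_u=w$. So $q_u$ is not locally constant, and its constant rank is positive.

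For each layer $t$ that does not visit $u$, choose a coordinate $f_t$ of $q_u$ whose differential is not in the span of the differentials of $e^{t-1}$. The differential of $(e^{t-1},f_t)$ has rank at most $d+1$, and its image contains $(0,1)$. Let $B$ be a generic subspace of $\R^{d_0}\times\Theta$ of dimension $d+1$, or the whole space if its dimension is smaller. Restricting to $B$ preserves all these images. So $B$ contains, for each such $t$, a vector $b$ with
\[
\partial_be^{t-1}=0,\qquad \partial_bq_u\ne0 .
\]
We may also take $b_*\in B$. Put $m=T+1$ and list these vectors as $b_1,\dots,b_m$, padding with copies of $b_*$.

Let $\A$ be the algebra of polynomials on $B$, truncated above degree $m$, and let $\pi=\partial_{b_1}\cdots\partial_{b_m}$. The parameter $a$ ranges over the vectors of $W$ that are supported on $I_u$. Take $\hat\theta=\theta(a,\cdot)$, which lies in $\Theta\otimes\A_1$ by Lemma~\ref{lem:theta}. We compute the sources in three cases.

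\emph{A head in a layer $t$ that does not visit $u$.} Its query is a function of $e^{t-1}$. By Lemma~\ref{lem:theta}, all its $\hat\theta_j$ are linear forms that vanish on the vector chosen for $t$. So $\pi$ kills their products, and the source is zero.

\emph{A target head $c\ne u$.} Its keys do not move along $a$, so its source is zero.

\emph{The target head $u$.} By Lemmas~\ref{lem:theta} and~\ref{lem:source}(b), its source is congruent to
\begin{equation}\label{eq:fermat}
\sum_{j\in I_u}p_j\,\big(\mu(\zeta_j)-y_u\big)\,a_j^m\prod_{i=1}^m\ip{\partial_{b_i}q_u}{\mu'(\zeta_j)} .
\end{equation}

We show that the $r$ coordinates of \eqref{eq:fermat} are linearly independent modulo $J$. Pair it with a nonzero $\lambda\in\R^r$. As polynomials in $\zeta$, the factors $\ip{\lambda}{\mu(\zeta)-y_u}$ and $\ip{\partial_{b_i}q_u}{\mu'(\zeta)}$ are nonzero and have degree at most $r$. The result is thus a form $\sum_jc_ja_j^m$ with at least $N-(T+2)r$ nonzero coefficients. It is nonsingular in the corresponding variables.

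Suppose this form lies in $J$. As a form on all of $\R^{I_u}$, it then lies in the ideal generated by extensions of the generators of $J$ and by the linear forms defining $W$. The number of these generators is at most
\[
C(\Delta+1+\dim B)\le C\left(\binom{T+d+1}{d+1}+d+1\right)\le2C\,(T+1)^{d+1}.
\]
Set the variables with $c_j=0$ to zero. Lemma~\ref{lem:strength} now contradicts \eqref{eq:large}.

Hence there is a linear functional $\Lambda_w$ on forms of degree $m$, linear in $w$, that vanishes on those in $J$ and sends \eqref{eq:fermat} to $w$. Put $\tau_{u,w}=\Lambda_w\circ\Omega$. Property (i) follows from \eqref{eq:prop}, and (ii) from \eqref{eq:chain} applied to the target heads. For (iii), apply \eqref{eq:chain} to the dependence found in Step~1, and to the equality of outputs in Lemma~\ref{lem:offset}. This proves the claim.

\paragraph{Step 3: a linear system.}
Given $w=(w_u)_u\in(\R^r)^V$, let $\tau=\sum_u\tau_{u,w_u}$, and put $\sigma_t=\tau e^t\in\R^d$ and $\delta_u=\tau y_u\in\R^r$. By (ii), $\delta_u=w_u$ at a leaf, and $\delta_u=M_u(\delta_{u'}+\delta_{u''})+w_u$ at a node with children $u',u''$. So $w\mapsto\delta$ is a linear bijection. Properties (i)--(iii) also give the following.
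\begin{enumerate}
\item[(P1)] $\sigma_0=0$. If $\sigma_{t-1}=0$, and $w_u=0$ for every node $u$ visited by layer $t$, then $\sigma_t=0$.
\item[(P2)] If $\sigma_{t-1}=0$ and layer $t$ visits $u$, then $w_u=\delta_u$. If $u$ is not a leaf, then also $\delta_{u'}+\delta_{u''}=0$.
\item[(P3)] If $\sigma_T=0$, then the first coordinate of $\delta_{\rm root}$ is zero.
\end{enumerate}

Some layer visits the root. Otherwise, a vector $w$ supported at the root with nonzero first coordinate would contradict (P1) and (P3). Let $t({\rm root})$ be such a layer.

Suppose $t(u)$ is defined and $c$ is a child of $u$. Some layer before $t(u)$ visits $c$. Otherwise, a nonzero $w$ supported at $c$ would give $\sigma_{t(u)-1}=0$ by (P1), while $\delta_{u'}+\delta_{u''}=w_c\neq0$, contradicting (P2). Let $t(c)$ be the \emph{last} layer before $t(u)$ that visits $c$.

\paragraph{Step 4: pebbling.}
Call a node $u$ \emph{open} at time $t$ if it has a child $c$ with $t(c)\le t<t(u)$. We show by induction that if $u$ is on level $\ell\ge2$, then at some time before $t(u)$, at least $\ell-1$ nodes of its subtree are open.

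For $\ell=2$, take the time $t(u)-1$. For larger $\ell$, let $t_1\le t_2$ be the times given by induction for the subtrees of the two children. At time $t_2$ the second subtree has at least $\ell-2$ open nodes. The first subtree contains a node $c$ with $t(c)\le t_1\le t_2<t(u)$. The times increase along the path from $c$ to $u$, so some node on this path is open at time $t_2$. That node is not in the second subtree, which completes the induction.

Thus at some time $t_*$ there are $L-1$ open nodes. For each of them pick a child $c$ with $t(c)\le t_*<t(c^+)$, where $c^+$ denotes the parent of $c$. These children form a set $P$ of $L-1$ nodes, no two of which are siblings. The vector $\sigma_{t_*}\in\R^d$ is linear in $\delta$, and $(L-1)r>d$. So there is a nonzero $\delta$, supported on $P$, with $\sigma_{t_*}=0$.

Let $t_*<t\le T$, and suppose $\sigma_{t_*}=\dots=\sigma_{t-1}=0$. Applying (P2) at layer $t(c^+)$, and using that the sibling of $c$ is not in $P$, we get
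\begin{equation}\label{eq:decode}
\delta_c=0\quad\text{for every $c\in P$ with }t(c^+)\le t .
\end{equation}
If layer $t$ visits some $c\in P$, then $t(c^+)\le t$, because $t>t(c)$ and $t(c)$ was the last visit before $t(c^+)$. Hence $\delta_u=0$ for every node $u$ visited by layer $t$. By (P2) and (P1), $\sigma_t=0$.

By induction, \eqref{eq:decode} holds for $t=T$. This gives $\delta=0$, a contradiction, and proves (a).

\paragraph{Part (b).}
Suppose such a network exists, with depth $T$. Choose $n$ so large that \eqref{eq:large} holds. Repeat each of the first $n-1$ tokens the same number of times, and let that number tend to infinity. Copies of a token have equal embeddings, and the attention weight on the last token tends to zero. By continuity and induction on the layers, the simulator converges to a network on $n$ tokens in which every token attends to the first $n-1$ tokens only. The target converges to \eqref{eq:tree} with both sums restricted to $j<n$.

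The two limits agree, and in both the keys and values of the first $n-1$ tokens depend on $z$ only. The argument above applies to them without change, and gives a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:heads}}

Assume $h_r>h'$, and put $m=r+1$. Call a head \emph{large} if its size exceeds $r$. The channels are the coordinates of the $o^t$, the denominators of the large heads of the simulator, and the denominators of all target heads. Thus $C=Td+h'+h$.

Take $\beta_0=0$. Choose $(x_0,z_0)$ so that $\ip{w_i}{x_j}$ differs from the output of target head $i$, for all $i$ and all $j<n$. This is possible because each difference is analytic on the whole input space, and is positive when $\ip{w_i}{x_j}$ is the strictly largest value. Choose $b_1,\dots,b_m\in\R^{d_0}$ so that $Q_ib_1,\dots,Q_ib_m$ are linearly independent for every large target head. Let $B$ be their span, with zero component in $\Theta$.

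\paragraph{The algebra.}
In the exterior algebra on generators $\varepsilon_1,\dots,\varepsilon_m,\eta_1,\dots,\eta_m$, let $\A$ be the subalgebra generated by the products $\varepsilon_l\eta_{l'}$, each given degree one. It is commutative, $\dim\A_i=\binom mi^2$, and $\Delta=\binom{2m}m-2$. Let $\pi$ be the coefficient of $\varepsilon_1\eta_1\cdots\varepsilon_m\eta_m$. For any $m\times m$ matrix $Y$,
\[
\pi\Big(\big(\textstyle\sum_{l,l'}Y_{ll'}\,\varepsilon_l\eta_{l'}\big)^m\Big)=m!\,\det Y .
\]
The parameters are $(a_1,\dots,a_m)\in W^m$, and we take $\hat\theta=\sum_{l,l'}\theta(a_l,b_{l'})\,\varepsilon_l\eta_{l'}$.

\paragraph{The sources.}
For a head with query $q$ and keys $k_j$, Lemma~\ref{lem:theta} gives
\[
\hat\theta_j=\sum_{s}\Big(\sum_l(\partial_{a_l}k_j)_s\,\varepsilon_l\Big)\Big(\sum_{l'}(\partial_{b_{l'}}q)_s\,\eta_{l'}\Big),
\]
where $s$ runs over the coordinates of the query. The second factors do not depend on $j$, and each squares to zero. If the head is not large there are at most $r$ of them, so every product of $m=r+1$ of the $\hat\theta_j$ vanishes. Such heads have zero source, however many there are.

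By a \emph{block} we mean a form $\det(\lambda_{l'}(a_l))_{l,l'}$, where $\lambda_1,\dots,\lambda_m$ are linear forms, called its factors. By Lemma~\ref{lem:source}(b), the source of a large head is congruent to a combination of $n-1$ blocks. By \eqref{eq:prop} and \eqref{eq:chain}, $\Omega$ of the output of the simulator is therefore congruent to a combination of at most $h'(n-1)$ blocks.

Likewise, $\Omega F$ is congruent to a combination $\Phi$ of $h_r(n-1)$ blocks. All its coefficients are nonzero, by the choice of base point. Its factors are the linear forms $a\mapsto\ip{Q_ib_{l'}}{K_ia^{(j)}}$, where $a^{(j)}$ is the component of $a$ at token $j$. Since the target heads are independent, these $mh_r(n-1)$ forms are linearly independent on the space of all directions $a$.

Let $W'\subseteq W$ be a subspace obtained by setting one factor of each block of the simulator to zero. Its codimension is at most $(m+1)C+h'(n-1)$. The two outputs agree by Lemma~\ref{lem:offset}. So on $(W')^m$, the form $\Phi$ lies in the restriction of $J$.

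\paragraph{Counting blocks.}
Each linear equation costs at most one block of $\Phi$. To see this, pass to a subspace on which the factors of $\Phi$ form a coordinate system. A nontrivial equation involves some coordinate. Set the other $m-1\ge1$ coordinates of that block to zero, and solve the equation for the chosen one. That block vanishes, and the factors of the other blocks are coordinates on the new subspace.

Hence on some subspace of $W'$, the form $\Phi$ is a combination, with nonzero coefficients $c_1,\dots,c_M$, of
\[
M\ge(h_r-h')(n-1)-(m+1)C
\]
blocks whose factors are coordinates. Restrict further so that, in block $i$, the vector $a_l$ has $l$-th coordinate $\alpha_i+l\alpha_i'$ and all other coordinates zero. Then
\[
\Phi=\sum_{i=1}^Mc_i\prod_{l=1}^m(\alpha_i+l\alpha'_i).
\]
This is a sum of squarefree binary forms in disjoint variables, so it is a nonsingular form in $2M$ variables. Lemma~\ref{lem:strength} gives $M\le C\Delta$. Therefore
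\[
(h_r-h')(n-1)\le C\left(\binom{2m}{m}+m-1\right)\le\frac{4^m}{2}\,C=2\cdot4^r\,(Td+h'+h),
\]
where we used $\binom{2m}m\le\frac38\,4^m$ and $m-1\le\frac18\,4^m$ for $m\ge2$. \qed

\end{document}
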